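\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A nearly optimal quantum algorithm for A-optimal projection with any number of iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A-optimal projection (AOP) is an iterative method of dimensionality reduction designed for regression. Pan \emph{et al.} [Phys. Rev. A 102, 052402 (2020)] prepare its $s$th iterate as a quantum state in time $O(\frac{s\kappa^6\sqrt{k}}{\epsilon}\polylog\frac{nm}{\epsilon}+\frac{s^2\kappa^4}{\epsilon}\polylog\frac{\kappa k}{\epsilon})$. Here the data matrix has size $n\times m$ and condition number $\kappa$, the reduced dimension is $k$, and the precision is $\epsilon$. We prepare the same state under the same assumptions in time $O(\kappa\sqrt{k}\polylog\frac{nm\kappa}{\epsilon})$, for every $s$. Given a block-encoding of the data matrix with normalization $\alpha$, our algorithm makes $\Ot(\alpha\kappa)$ queries to it and $\Ot(\min\{\sqrt{k},\kappa^2\})$ queries to the initial state. We prove that both counts are optimal in the worst case, up to polylogarithmic factors. We also determine the convergence rate of the iteration, which proves and strengthens a lower bound on $s$ that Pan \emph{et al.} conjectured from numerical experiments.
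\end{abstract}

\maketitle

\section{Introduction}

Quantum algorithms for linear algebra \cite{HHL} can process some large matrices in time polylogarithmic in their size. Dimensionality reduction is a natural application, and quantum versions of principal component analysis (PCA) \cite{LMR} and of discriminant analysis \cite{CD} were among the early results of quantum machine learning.

When the reduced data are meant for regression, one can choose the projection so that the fitted parameters have small variance. This is the A-optimal projection (AOP) of He \emph{et al.} \cite{He}, which is computed by a nonlinear iteration. Duan \emph{et al.} \cite{Duan} reformulated the iteration and gave the first quantum algorithm for it. Pan \emph{et al.} \cite{Pan} showed that this algorithm takes time exponential in the number of iterations $s$, and designed one that takes time
\begin{equation}\label{eq:pan}
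O\Big(\frac{s\kappa^6\sqrt{k}}{\epsilon}\polylog\frac{nm}{\epsilon}
+\frac{s^2\kappa^4}{\epsilon}\polylog\frac{\kappa k}{\epsilon}\Big).
\end{equation}
As far as we know, this is still the best bound for the problem.

General tools do not directly remove the factors $s$ and $1/\epsilon$. Singular value transformation \cite{GSLW} and optimal linear system solvers \cite{Costa} apply a \emph{known} function to a matrix. The function applied by AOP depends on $s$ normalization constants, each of which depends on the unknown spectrum and on all the earlier constants. The general method of Ref.~\cite{DP} for nonlinear fixed-point iterations has a cost exponential in the number of steps.

In this paper we reduce (\ref{eq:pan}) to
\begin{equation}\label{eq:ours}
O\Big(\kappa\sqrt{k}\,\polylog\frac{nm\kappa}{\epsilon}\Big)
\end{equation}
for every $s$, including the limit $s=\infty$. The dependence on $s$ disappears, the dependence on $\kappa$ becomes nearly linear, and the dependence on $1/\epsilon$ improves exponentially. In the block-encoding model our query counts are optimal up to polylogarithmic factors. The main step is to show that the $s$th iterate is, to high accuracy, a bounded holomorphic function of a few smoothed counts of singular values, on a domain that does not shrink with $s$. Rough coherent estimates of these counts are then enough for a precise output.

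Several ingredients come from earlier work. Carrying out the iteration by arithmetic in the computational basis is the idea of Ref.~\cite{Pan}. Gaussian phase estimation appears in Refs.~\cite{RWW,CGW}. Cancelling the bias of Gaussian noise by adding imaginary noise is a device from statistics \cite{Stef}. Nonlinear functions of block-encoded amplitudes were studied in Ref.~\cite{GMF}, and Refs.~\cite{TOSU,BSS,JA} give other methods for functions of one or several commuting matrices. Our way of skipping iterations is close to the interpolation of near-identity maps in Ref.~\cite{GV}.

Section~\ref{sec:review} reviews the problem. Section~\ref{sec:alg} gives the algorithm and its complexity. Section~\ref{sec:disc} discusses the number of iterations and the lower bounds, and Sec.~\ref{sec:concl} concludes. The supporting estimates are proved in the appendices.

\section{Review of the classical and quantum AOP algorithms}\label{sec:review}

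\subsection{The AOP iteration}

Let $X$ be a real $n\times m$ data matrix and let $L$ be the Laplacian of a neighborhood graph of its columns. Put $\Xt=X\Sigma$, where $\Sigma\Sigma^T=I+\lambda_1L$. AOP is derived from the objective $\mathrm{Tr}[(A^T\Xt\Xt^TA+\lambda_2I)^{-1}]$, where $A$ is an $n\times k$ matrix \cite{He}.

We study the iteration as it is formulated in Ref.~\cite{Pan}, following Ref.~\cite{Duan}. Write $\Xt=\sum_{j<r}\sigma_j|\mathbf u_j\rangle\langle\mathbf v_j|$ with $1=\sigma_0\ge\sigma_1\ge\cdots$ and $r\ge k$. Let $\kappa\ge2$ be a known upper bound on $1/\sigma_{k-1}$, and write $\lambda=\lambda_2$. The iterates are $A^{(i)}=\sum_{j<k}\beta_j^{(i)}|\mathbf u_j\rangle\langle\mathbf j|$, where
\begin{equation}\label{eq:iter}
\beta_j^{(0)}=\frac1{\sqrt k},\qquad
c^{(i+1)}\beta_j^{(i+1)}=\beta_j^{(i)}+\frac{\lambda}{\sigma_j^2\beta_j^{(i)}}.
\end{equation}
The constant $c^{(i)}>0$ is fixed by $\sum_j(\beta_j^{(i)})^2=1$. From now on $j$ ranges over $0,\dots,k-1$. With $|\mathbf e_j\rangle=|\mathbf u_j\rangle|\mathbf j\rangle$, the task is to prepare
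\begin{equation}
|\psi_{A^{(s)}}\rangle=\sum_j\beta_j^{(s)}|\mathbf e_j\rangle .
\end{equation}
Theorem~\ref{thm:rate} shows that this state has a limit, which we denote by $s=\infty$.

As in Ref.~\cite{Pan}, $\lambda$ is a constant. It may have any positive value, and implied constants may depend on it. We use the notation
\begin{equation}
x_j=\ln\frac1{\sigma_j},\quad
\Gamma=\lambda\sum_j\sigma_j^{-2},\quad
K=\min\{\sqrt k,\kappa^2\}.
\end{equation}

\subsection{The algorithm of Pan \emph{et al.} and the input model}

Pan \emph{et al.} assume that $r=O(\polylog(nm))$, and that $|\psi_{A^{(0)}}\rangle$ and $|\psi_{\Xt}\rangle=\|\Xt\|_F^{-1}\sum_{l<r}\sigma_l|\mathbf u_l\rangle|\mathbf v_l\rangle$ can be prepared in polylogarithmic time. They write $\sigma_j^2$ into a register by phase estimation and evaluate (\ref{eq:iter}) by reversible arithmetic. Each $c^{(i)}$ is found by a separate amplitude estimation. These estimations account for the factors $s$ and $1/\epsilon$ in (\ref{eq:pan}).

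We state our algorithm for two oracles, and derive the bound for their input model in Corollary~\ref{cor:main}. The oracle $U_0$ prepares $|\psi_{A^{(0)}}\rangle$. The oracle $U_X$ is a block-encoding of $\Xt/\alpha$, that is, a unitary whose block with all ancillas in $|0\rangle$ equals $\Xt/\alpha$. Both act on at most $Q$ qubits and may be inverted and controlled. We make no assumption on $r$. We do use the fact that the columns of $A^{(0)}$ are, by definition, ordered by singular value. The notation $\Ot$ hides a fixed polynomial in $\log(\alpha\kappa k/\epsilon)$ and nothing that depends on $s$.

All we need from $U_X$ is a block-encoding of $Z/\alpha$ for some matrix $Z$ with
\begin{equation}\label{eq:Z}
Z^\dagger Z|\mathbf e_j\rangle=\sigma_j^2|\mathbf e_j\rangle ,
\end{equation}
for example $Z=\Xt^T\otimes I$. This gives a block-encoding of $H=(|1\rangle\langle0|\otimes Z+|0\rangle\langle1|\otimes Z^\dagger)/\alpha$. The state $|0\rangle|\mathbf e_j\rangle$ is a combination of eigenvectors of $H$ with eigenvalues $\pm\sigma_j/\alpha$.

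We use three standard tools.
\begin{itemize}
\item For a block-encoded Hermitian $H$, controlled $e^{\ii H}$ can be implemented to error $\eta$ with $\polylog(1/\eta)$ queries, and a number of other gates larger by a factor linear in the width of the block-encoding \cite{BCCKS,LC}.
\item The average of $D$ unitaries can be block-encoded with one controlled call to each \cite{CW}.
\item A flagged component of known norm $a$ can be amplified exactly to norm one in $O(1/a)$ rounds \cite{BHMT}.
\end{itemize}

\section{A nearly optimal quantum AOP algorithm}\label{sec:alg}

The amplitudes at step $i$ are values of a single function. Indeed $\beta_j^{(i)}=b_i(x_j)$, where
\begin{equation}\label{eq:profile}
b_0(z)=\frac1{\sqrt k},\qquad
c^{(i+1)}b_{i+1}(z)=b_i(z)+\frac{\lambda e^{2z}}{b_i(z)} .
\end{equation}
Every $b_i$ is holomorphic in the same strip around the real axis. We can therefore replace the sums that define all the $c^{(i)}$ by one quadrature rule with polylogarithmically many nodes. The weights of this rule depend on the data. We never measure them, but pass them to the iteration through the following lemma, which is proved in Appendix~\ref{app:gauss}.

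\begin{lemma}\label{lem:calc}
Let $H_1,\dots,H_D$ be commuting block-encoded Hermitian matrices. Let $0<\rho\le1$ and $\eta=2^{-N}$, where $N$ is a positive integer. Let $\mathcal S\subset\mathbb R^D$ be a set of joint eigenvalues. Suppose that on each polydisc $\|\zeta-\mu\|_\infty\le\rho$ with $\mu\in\mathcal S$, the function $F$ is holomorphic, satisfies $|F|\le1$, and is computed to error $O(\eta)$ by a given Boolean circuit.

Then there is a quantum circuit whose block equals $F(H_1,\dots,H_D)$, up to error $O(D\eta)$, on the span of the corresponding eigenvectors. It calls each block-encoding $\rho^{-1}\mathrm{poly}(N,\log\frac1\rho)$ times and evaluates the Boolean circuit twice.
\end{lemma}

\subsection{The algorithm}

Put $\ell=\ln(8\kappa k/\epsilon)$ and
\begin{equation}
N=\lceil C_3\ell\rceil,\quad \eta=2^{-N},\quad
\delta=\frac{c_1}{\ell^2},\quad \Delta=\frac{c_2\delta}{N}.
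\end{equation}
The large constants $C_1,C_2,C_3$ and the small constants $c_1,c_2,c_3$ depend only on $\lambda$. They are chosen in the order $C_1,c_1,c_2,c_3,C_2,C_3$. Let
\begin{equation}
g(y)=N^{-1/2}e^{-\pi y^2/N}.
\end{equation}
For $p\in\mathbb Z$, put $\chi_{pj}=g(p-x_j/\Delta)$ if $|p-x_j/\Delta|\le N$, and $\chi_{pj}=0$ otherwise.

1. \emph{Survey the spectrum.} Let $t_{\min}=\lceil k/\kappa^4\rceil$ and $\mathcal T=\{\min(2^lt_{\min},k):l=0,1,\dots\}$. For $t\in\mathcal T$, exact amplitude amplification prepares
\begin{equation}
|\phi_t\rangle=t^{-1/2}\sum_{j\ge k-t}|\mathbf e_j\rangle
\end{equation}
with $O(\sqrt{k/t})=O(K)$ calls to $U_0$.

Measure the index register of copies of $|\phi_t\rangle$ until the outcome $j(t)$ satisfies $t/2<k-j(t)\le t$. Each trial succeeds with probability at least $1/2$. Apply phase estimation for $H$, with precision $1/(4\alpha\kappa)$, to the remaining state. This gives $\hat x_t\in[0,\ln\kappa]$ with $|\hat x_t-x_{j(t)}|\le1/2$. With $O(\ell)$ trials and repetitions for each $t$, the whole step succeeds with probability at least $1-\epsilon/2$. We assume below that it does.

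Now set the following classical data.

(i) Let $\xi=\hat x_1+1/2$ if $t_{\min}=1$, and $\xi=\ln\kappa$ otherwise. In both cases
\begin{equation}\label{eq:xi}
x_{k-1}\le\xi\le\max\{x_{k-1}+1,\tfrac14\ln k\}.
\end{equation}
Put $J=[-1,\xi+1]$, $\mathcal P=\{p\in\mathbb Z:p\Delta\in J\}$ and $D=|\mathcal P|=O(\ell^4)$. Since $N\Delta\le1$, every $p$ with some $\chi_{pj}\neq0$ belongs to $\mathcal P$.

(ii) For $p\in\mathcal P$, let $t_p$ be the least $t\in\mathcal T$ with $\hat x_t<p\Delta-2$. If there is none, let $t_p=k$.

(iii) Put $\hat\Gamma=\lambda\sum_{t\in\mathcal T}te^{2\hat x_t}$ and $s_*=\lceil C_1\hat\Gamma\ell\rceil$. Replace $s$ by $\min\{s,s_*\}$.

Appendix~\ref{app:real} proves that these data have the following properties.

\begin{lemma}\label{lem:survey}
For all $p\in\mathcal P$ and $i\ge0$:
(a) $\chi_{pj}=0$ whenever $j<k-t_p$;
(b) $t_p\,b_i(p\Delta)^2=O(1)$;
(c) $\hat\Gamma=\Theta(\Gamma)$.
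\end{lemma}

2. \emph{Prepare filtered states.} Apply Lemma~\ref{lem:calc} to the single matrix $H$, with radius $\Delta/(2\alpha\kappa)$ and the even function $\zeta\mapsto g(p+\ln(\pm\alpha\zeta)/\Delta)$, where $\pm$ is the sign of $\re\zeta$. On the discs around $\pm\sigma_j/\alpha$ the argument of $g$ has imaginary part at most one in absolute value. Hence $|g|\le N^{-1/2}e^{\pi/N}\le1$ there, as the lemma requires.

Let $V_p$ prepare $|\phi_{t_p}\rangle$ and then apply this filter. By Lemma~\ref{lem:survey}(a), the component of $V_p|0\rangle$ with all ancillas zero is
\begin{equation}\label{eq:fp}
|f_p\rangle=t_p^{-1/2}\sum_j\chi_{pj}|\mathbf e_j\rangle+O(\eta).
\end{equation}

3. \emph{Block-encode the smoothed counts.} Follow $V_p$ by the inverse of the preparation of $|\phi_{t_p}\rangle$, and average this unitary with its inverse. The result is an exact block-encoding of the real number
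\begin{equation}\label{eq:mu}
\mu_p=\re\langle\phi_{t_p}|f_p\rangle=t_p^{-1}\sum_j\chi_{pj}+O(\eta),
\end{equation}
viewed as a $1\times1$ matrix. Write $\mu=(\mu_p)_{p\in\mathcal P}$.

4. \emph{Run a compressed iteration.} For $p\in\mathcal P$, integers $|q|\le N$ and $\zeta\in\mathbb C^{\mathcal P}$, define nodes and weights
\begin{equation}\label{eq:nodes}
z_{pq}=\Delta(p+\ii q),\qquad W_{pq}=t_p\,\zeta_p\,g(q).
\end{equation}
For vectors $v$ indexed by $a=(p,q)$, put
\begin{equation}\label{eq:T}
\mathcal N(v)=\frac{v}{\sqrt{\sum_aW_av_a^2}},\quad
T(v)=\mathcal N\Big(v+\frac{\lambda e^{2z}}{v}\Big).
\end{equation}
Operations on vectors are entrywise, and roots and logarithms are principal. Let $v^{(s)}(\zeta)=T^s(\mathcal N(\mathbf 1))$ and
\begin{equation}
F_p(\zeta)=\frac{\sqrt{t_p}}{C_2}\sum_{|q|\le N}g(q)\,v^{(s)}_{pq}(\zeta).
\end{equation}
Block-encode the number $F_p(\mu)$ by applying Lemma~\ref{lem:calc} to the $D$ numbers of step 3, with radius $\rho=c_3\delta/D$.

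5. \emph{Combine and amplify.} For each $p$, run $V_p$ and the circuit of step 4 on separate registers. Average these unitaries over $p$. The component with all ancillas zero is
\begin{equation}\label{eq:lcu}
\frac1D\sum_{p\in\mathcal P}F_p(\mu)|f_p\rangle+O(D\eta).
\end{equation}
Apply the amplitude amplification that is exact for the norm $1/(C_2D)$, and output the data register.

\subsection{Correctness and complexity}

Steps 4 and 5 rest on the next lemma. Parts (a) and (b) are proved in Appendix~\ref{app:stab}, and part (c) in Appendix~\ref{app:fast}.

\begin{lemma}\label{lem:key}
Let $s\le s_*$ and $\eta'=(s+1)D\eta/\delta$.

(a) On the polydisc $\|\zeta-\mu\|_\infty\le\rho$, every $F_p$ is holomorphic and $|F_p|\le1$.

(b) $C_2\sum_pF_p(\mu)|f_p\rangle=|\psi_{A^{(s)}}\rangle+O(D\eta')$.

(c) On the same polydisc, $F_p$ can be computed to error $O(\eta)$ with $\mathrm{poly}(\ell)$ bit operations.
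\end{lemma}

\begin{theorem}\label{thm:main}
For every $s\in\{0,1,2,\dots\}\cup\{\infty\}$ and $0<\epsilon<1/2$, the algorithm outputs a state within trace distance $\epsilon$ of $|\psi_{A^{(s)}}\rangle$. It makes $\Ot(\alpha\kappa)$ calls to $U_X$ and $\Ot(\min\{\sqrt k,\kappa^2\})$ calls to $U_0$. It uses $\Ot(Q(\alpha\kappa+K))$ other quantum and classical gates, and $O(Q)+\Ot(1)$ qubits.
\end{theorem}

\begin{proof}
The failure of step 1 contributes at most $\epsilon/2$ to the error. By Lemma~\ref{lem:survey}(c) and Theorem~\ref{thm:rate}, for large $C_1$ every iterate from $s_*$ on lies within $\epsilon/8$ of the limit. So replacing $s$ by $\min\{s,s_*\}$ contributes at most $\epsilon/4$.

By Lemma~\ref{lem:key}(a) and (c), Lemma~\ref{lem:calc} applies in step 4. By Lemma~\ref{lem:key}(b), the vector (\ref{eq:lcu}) equals $(|\psi_{A^{(s)}}\rangle+O(D\eta'))/(C_2D)$. The rotation angle in the amplitude amplification thus has relative error $O(D\eta')$, and the final state has error $O(D\eta')$. Since $s_*=O(k\kappa^2\ell)$, this is at most $\epsilon/4$ for large $C_3$.

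\begin{table}[t]
\caption{\label{tab}Cost of one execution of each step.}
\begin{ruledtabular}
\begin{tabular}{cl}
Step & Cost\\ \hline
1, 2 & $\Ot(\alpha\kappa)$ calls to $U_X$, $\Ot(K)$ calls to $U_0$\\
3 & $O(1)$ times the cost of step 2\\
4 & $\Ot(D/\rho)$ executions of step 3, $\Ot(1)$ arithmetic\\
5 & $O(D^2)$ executions of steps 2 and 4
\end{tabular}
\end{ruledtabular}
\end{table}

Table~\ref{tab} lists the costs. Both $D$ and $1/\rho$ are polynomial in $\ell$, which gives the query counts. Each query is accompanied by $\Ot(Q)$ other gates. Hamiltonian simulation restores its ancillas up to the simulation error, so they can be reused. Hence $O(1)$ registers of size $Q$ suffice, together with $\Ot(1)$ qubits for estimates and arithmetic.
\end{proof}

\begin{corollary}\label{cor:main}
In the input model of Ref.~\cite{Pan}, $|\psi_{A^{(s)}}\rangle$ can be prepared to precision $\epsilon$ in time (\ref{eq:ours}), for every $s$.
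\end{corollary}

\begin{proof}
Let register 2 hold an input. Prepare $|\psi_{\Xt}\rangle$ in registers 1 and 3, apply $U_0^\dagger$ to registers 1 and 2, and swap registers 2 and 3 (padded to equal size). This block-encodes $\alpha^{-1}\sum_{j<k}\sigma_j|\mathbf v_j\rangle\langle\mathbf j|$ with $\alpha=\sqrt k\|\Xt\|_F$. Acting on the index register, it gives a matrix $Z$ that satisfies (\ref{eq:Z}). Now apply Theorem~\ref{thm:main}, and use $\|\Xt\|_F\le\sqrt r=O(\polylog(nm))$ as Ref.~\cite{Pan} does. Errors in the state preparations add up linearly, so they affect only the logarithms.
\end{proof}

\section{Discussion}\label{sec:disc}

The gain over (\ref{eq:pan}) depends on how many iterations are needed. On the basis of experiments, Pan \emph{et al.} suggested that convergence takes $s=\Omega(k+\kappa+\log(1/\epsilon))$ steps. The following theorem, proved in Appendix~\ref{app:real}, gives the rate.

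\begin{theorem}\label{thm:rate}
Let $\beta_j^{(\infty)}=\sqrt{\lambda/\Gamma}/\sigma_j$ and $E_s=\max_j|\ln(\beta_j^{(s)}/\beta_j^{(\infty)})|$. Then
\begin{equation}
E_s\le e^4\kappa^2e^{-\Omega(s/\Gamma)}.
\end{equation}
If $k\ge\lambda^{-2}$, $\Gamma\ge30$ and $\sigma_{k-1}\le1/2$, then also
\begin{equation}
E_s\ge\tfrac13e^{-30s/\Gamma}.
\end{equation}
\end{theorem}

When $\sigma_{k-1}=1/\kappa$ we have $\Gamma\ge\lambda(k-1+\kappa^2)$. Under the conditions of the theorem, a small relative error $\epsilon$ in the amplitudes therefore requires $s=\Omega((k+\kappa^2)\log(1/\epsilon))$ on every such spectrum. For a run to convergence, the bound (\ref{eq:pan}) thus grows at least as $\kappa^8/\epsilon$. Once the limit is identified, the case $s=\infty$ can also be treated by standard matrix inversion methods. The machinery of Sec.~\ref{sec:alg} is needed for the long stretch of iterates before convergence.

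Neither query count in Theorem~\ref{thm:main} can be lowered by more than a polylogarithmic factor in the worst case. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\alpha\ge1$, $\kappa\ge4$ and $k\ge\max\{3,\lambda^{-2}\}$, and let $\epsilon$ be below a suitable constant. Consider an algorithm that prepares $|\psi_{A^{(s)}}\rangle$ to trace distance $\epsilon$ for all valid oracles $U_X$ and $U_0$.

(a) If $s$ is odd or $s=\infty$, it makes $\Omega(\alpha\kappa)$ calls to $U_X$.

(b) If $s=1$, it makes $\Omega(\min\{\sqrt k,\kappa^2\})$ calls to $U_0$.

Each bound holds even if the other oracle is free.
\end{theorem}

Our results have some limits. The hidden power of the logarithm is large, and we have not optimized it. The space bound is independent of $s$, but for small $s$ it exceeds the $O(\log(nk/\epsilon)+s)$ qubits of Ref.~\cite{Pan}. Theorem~\ref{thm:lower} concerns block-encodings, and does not show that the product $\kappa\sqrt k$ in (\ref{eq:ours}) is necessary. As in Refs.~\cite{Duan,Pan}, the PCA state is part of the input and the output is a quantum state. We claim no exponential advantage over classical algorithms that have sampling access to low-rank data \cite{Tang}.

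\section{Conclusion}\label{sec:concl}

Any iterate of AOP can be prepared with a number of queries that is nearly linear in the condition number, polylogarithmic in the inverse precision, and independent of the number of iterations. The counts are optimal up to polylogarithmic factors. None of the normalization constants has to be estimated, because the output depends holomorphically and stably on a short description of the spectrum. The same approach may apply to other normalized iterations for which this stability can be proved.

\appendix

\section{Estimates for the exact iteration}\label{app:real}

The first lemma uses the standard sector argument for complete Bernstein functions \cite{SSV}. Its statement on the real axis corresponds to the monotonicity proved in Appendix B of Ref.~\cite{Pan}.

\begin{lemma}\label{lem:strip}
Each $b_i$ is holomorphic and has no zeros in $|\im z|<\pi/2$. For real $x$ we have $0\le(\ln b_i)'(x)\le2$. For real $x$ and $|z-x|\le1$ we have $|b_i(z)|=O(b_i(x))$, uniformly in $i$.
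\end{lemma}

\begin{proof}
Fix $z$ with $0\le\im z<\pi/2$. The sector $\{w\ne0:0\le\arg w\le2\im z\}$ is closed under addition, under positive scaling, and under $w\mapsto\lambda e^{2z}/w$. By induction it contains every $b_i(z)$. The lower half of the strip follows by conjugation.

Thus $\im\ln b_i(z)$ lies between $0$ and $2\im z$. The Cauchy--Riemann equations give the bound on the real axis. The function $\im\ln b_i$ is harmonic and bounded by $\pi$, so its gradient is $O(1)$ on $|\im z|\le1$. Hence $(\ln b_i)'=O(1)$ there.
\end{proof}

Let $\xi$ satisfy (\ref{eq:xi}) and let $J=[-1,\xi+1]$, of length $|J|$. Since $b_i(0)$ is the smallest amplitude, $b_i(0)\le k^{-1/2}$. Also $b_i(x_{k-1})\le1$. In either case of (\ref{eq:xi}), Lemma~\ref{lem:strip} gives
\begin{equation}\label{eq:bbound}
b_i\le e^4\quad\text{on }J.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:survey}]
(a) If $j<k-t_p$, then $t_p<k$ and $x_j\le x_{j(t_p)}<p\Delta-3/2$. Since $N\Delta\le1$, we get $\chi_{pj}=0$.

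(b) If $t_p=t_{\min}=1$, use (\ref{eq:bbound}). If $t_p=t_{\min}>1$, then $t_p\le2k/\kappa^4$ and $b_i\le e^2\kappa^2/\sqrt k$ on $J$. Otherwise, the predecessor $t\ge t_p/2$ of $t_p$ in $\mathcal T$ has $x_{j(t)}\ge p\Delta-5/2$. So more than $t_p/4$ amplitudes are at least $e^{-5}b_i(p\Delta)$, and their squares sum to at most one.

(c) For $t\in\mathcal T$, the indices with $t<k-j\le2t$ have $x_j\le x_{j(t)}$. They contribute at most $\lambda te^{2x_{j(t)}}$ to $\Gamma$. This covers all but the last $t_{\min}$ indices. If $t_{\min}=1$, the last index is $j(1)$. Otherwise the last indices contribute at most $\lambda t_{\min}\kappa^2\le2\lambda k\le2\hat\Gamma$. Hence $\Gamma=O(\hat\Gamma)$.

Conversely, at least $t/4$ indices satisfy $t/4<k-j\le\lceil t/2\rceil$, and each has $x_j\ge x_{j(t)}$. An index occurs in this way for at most three values of $t$. Hence $\hat\Gamma=O(\Gamma)$.
\end{proof}

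Put $Y_i(x)=b_i(x)^2e^{-2x}/\lambda$ and $y_i=\frac12\ln Y_i$. Then (\ref{eq:profile}) becomes
\begin{equation}\label{eq:cosh}
y_{i+1}=\ln(2\cosh y_i)-\ln c^{(i+1)}.
\end{equation}
Let $h_i=\max_JY_i$, and let $\omega_i>0$ be the length of the interval $y_i(J)$. Thus $\omega_0=|J|$. The function $b_i(x)e^{-2x}$ is nonincreasing, so (\ref{eq:bbound}) gives
\begin{equation}\label{eq:B}
h_i\le\frac{e^6}{\lambda\sqrt k}\le B:=\max\{1,e^6/\lambda\}.
\end{equation}
At the points $x_j$ the same argument gives
\begin{equation}\label{eq:Yj}
Y_i(x_j)\le\frac1{\lambda\sqrt k}.
\end{equation}
The normalization reads $\sum_j\lambda\sigma_j^{-2}Y_i(x_j)=1$, so
\begin{equation}\label{eq:mean}
\min_jY_i(x_j)\le1/\Gamma\le\max_jY_i(x_j).
\end{equation}

\begin{lemma}\label{lem:clock}
The sequence $\omega_i$ is decreasing, and
\begin{gather}
e^{2\omega_i}-1\le\exp\Big(2|J|-B^{-2}\sum_{l<i}h_l\Big),\label{eq:contract}\\
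\sum_{l<i}h_l=O(|J|+i/\Gamma).\label{eq:clock}
\end{gather}
\end{lemma}

\begin{proof}
If $e^{2y}\le B$, then $1-|\tanh y|\ge e^{-2|y|}\ge e^{2y}/B^2$. By (\ref{eq:cosh}),
\[
\omega_{i+1}\le\int_{y_i(J)}|\tanh y|\,dy
\le\omega_i-\frac{h_i(1-e^{-2\omega_i})}{2B^2}.
\]
The function $\Phi(\omega)=\ln(e^{2\omega}-1)$ is increasing and concave, with $\Phi'(\omega)=2/(1-e^{-2\omega})$. Hence $\Phi(\omega_{i+1})\le\Phi(\omega_i)-h_i/B^2$, which proves (\ref{eq:contract}).

Since $h_l\ge1/\Gamma$, there is a first $i_0\ge1$ with $e^{2\omega_{i_0}}\le2$. Applying (\ref{eq:contract}) at $i_0-1$ gives $\sum_{l<i_0}h_l\le2B^2|J|+B$. For $l\ge i_0$, (\ref{eq:mean}) gives $h_l\le2/\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Take $\xi=x_{k-1}$, so that $|J|\le\ln\kappa+2$. We have $\ln(\beta_j^{(s)}/\beta_j^{(\infty)})=y_s(x_j)+\frac12\ln\Gamma$. By (\ref{eq:mean}), $E_s\le\omega_s$. The upper bound now follows from (\ref{eq:contract}) and $h_l\ge1/\Gamma$.

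For the lower bound, let $[a_i,a_i+\omega_i']$ be the smallest interval containing all $y_i(x_j)$. By (\ref{eq:Yj}) it lies in $(-\infty,0]$, where $\ln\cosh$ is monotone. So $\omega_{i+1}'$ equals the integral of $|\tanh y|\ge1-2e^{2y}$ over this interval. By (\ref{eq:mean}), $e^{2a_i}\le1/\Gamma$. Integrating only up to $a_i+\min\{\omega_i',1\}$ gives
\[
\min\{\omega_{i+1}',1\}\ge(1-15/\Gamma)\min\{\omega_i',1\}.
\]
Finally $\omega_0'\ge\ln2$, $E_s\ge\omega_s'/2$ and $1-15/\Gamma\ge e^{-30/\Gamma}$.
\end{proof}

The map (\ref{eq:cosh}) can amplify perturbations when it folds a long interval at zero. Call step $i$ \emph{folding} if $h_i>1$ and $\omega_i>1$.

\begin{lemma}\label{lem:fold}
There are $O(1)$ folding steps in the whole iteration.
\end{lemma}

\begin{proof}
We first show that, for $i\ge1$,
\begin{equation}\label{eq:cmono}
1+\Gamma\le c^{(i+1)}\le c^{(i)}\le1+\sqrt k\,\Gamma .
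\end{equation}
Let the random variable $Y$ take the value $Y_{i-1}(x_j)$ with probability $(\beta_j^{(i-1)})^2$. Then $\mathbb E[1/Y]=\Gamma$. Squaring and summing (\ref{eq:iter}) gives
\begin{align*}
(c^{(i)})^2&=\mathbb E[(1+1/Y)^2],\\
(c^{(i+1)})^2&=1+2\Gamma+(c^{(i)})^2\,\mathbb E[(1+Y)^{-2}].
\end{align*}
The first line gives the lower bound in (\ref{eq:cmono}). The function $(1+1/Y)^2$ decreases, the function $1-(1+Y)^{-2}$ increases, and their product is $1+2/Y$. Chebyshev's sum inequality therefore gives
\[
1+2\Gamma\le(c^{(i)})^2\big(1-\mathbb E[(1+Y)^{-2}]\big),
\]
that is, $c^{(i+1)}\le c^{(i)}$. The triangle inequality gives $c^{(1)}\le1+\sqrt k\,\Gamma$. This proves (\ref{eq:cmono}).

Suppose that a folding step exists. Then $k=O(1)$ by (\ref{eq:B}). We distinguish two cases.

Let $1+\Gamma\ge4\sqrt B$. For $i\ge2$ we have $2/c^{(i-1)}\le e^{y_{i-1}}\le\sqrt B$ on $J$. If $h_i>1$, then (\ref{eq:cosh}) gives $c^{(i)}<\sqrt B+c^{(i-1)}/2$, and so $c^{(i)}<\frac23c^{(i-1)}$. By (\ref{eq:cmono}) this happens at most $\log_{3/2}\sqrt k=O(1)$ times.

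Let $1+\Gamma<4\sqrt B$. Then $\lambda e^{2\xi}\le c^{(1)}b_1(\xi)=O(1)$, so $|J|=O(1)$. By (\ref{eq:contract}), at most $2B^2|J|$ steps with $h_l>1$ can precede a step with $\omega_i>1$.
\end{proof}

\section{Holomorphic functions from rough estimates}\label{app:gauss}

Poisson summation shows that the sum of $g(y)$ over the points $|y|\le N$ of any translate of $\mathbb Z$ is $1+O(\eta)$. We need the following discrete mean value property.

\begin{lemma}\label{lem:mean}
Let $x\in\mathbb R$ and $\Delta>0$. If $f$ is holomorphic and $|f|\le1$ on $|z-x|\le3N\Delta$, then
\[
\sum_{\substack{|p-x/\Delta|\le N\\ |q|\le N}}
g\Big(p-\frac x\Delta\Big)g(q)f(\Delta(p+\ii q))=f(x)+O(\eta).
\]
\end{lemma}

\begin{proof}
Rescale so that $\Delta=1$. Write $f(x+w)=\sum_la_lw^l$, where $|a_l|\le(3N)^{-l}$. The point $w=p-x+\ii q$ has weight $G(w)=N^{-1}e^{-\pi|w|^2/N}$. In the sum $|w|\le\sqrt2N$, so the terms with $l\ge N$ contribute $O(2^{-N})$.

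For $l<N$ and $|w|>N$ we have $|a_lw^l|\le3^{-l}(|w|/N)^N\le3^{-l}e^{|w|^2/N}$. Extending the sum to the whole lattice therefore changes the $l$th term by $O(3^{-l}e^{-N})$.

The polynomial $w^l$ is harmonic. By Hecke's identity \cite{SW}, the Fourier transform of $G(w)w^l$ at the frequency $u\in\mathbb C\cong\mathbb R^2$ is $(-\ii Nu)^le^{-\pi N|u|^2}$. Apply Poisson summation. The frequency $u=0$ contributes $a_0$ for $l=0$ and nothing for $l>0$. The other frequencies contribute at most
\[
3^{-l}\sum_{u\in\mathbb Z[\ii]\setminus\{0\}}|u|^Ne^{-\pi N|u|^2}=O(3^{-l}e^{-2N}).
\]
Summing over $l$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:calc}]
Let $M$ be the least power of two with $M\ge6\pi N/\rho$, and put $\Delta'=2\pi/M$. Then $3N\Delta'\le\rho$.

For each $b\le D$, prepare a register with amplitudes proportional to $e^{-2\pi Nl^2/M^2}$ on $-M/2\le l<M/2$. Apply $e^{\ii lH_b}$ controlled on $l$, and then the inverse Fourier transform. In a second register prepare amplitudes proportional to $\sqrt{g(q_b)}$ on $|q_b|\le N$. These Gaussian states take $\mathrm{poly}(N,\log M)$ gates \cite{KW}. Call the whole unitary $V$.

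Consider a joint eigenvector with eigenvalue $\mu\in\mathcal S$. Replacing the truncated Gaussian in $l$ by its $M$-periodization changes the state by $O(\eta)$, because $e^{-\pi/2}<1/2$. By Poisson summation, the amplitude of the outcome $p_b\in[-M/2,M/2)$ is then proportional to
\[
\sum_{u\in\mathbb Z}e^{-\pi(p_b-\mu_b/\Delta'+uM)^2/(2N)} .
\]
We have $|\mu_b/\Delta'|+N<M/2$. So, up to $O(\eta)$ in total variation, $p_b$ has the weights $g(p_b-\mu_b/\Delta')$ on $|p_b-\mu_b/\Delta'|\le N$. All the registers are independent.

After $V$, evaluate the Boolean circuit reversibly at $\zeta_b=\Delta'(p_b+\ii q_b)$, and project its output onto the unit disc. Rotate a fresh qubit so that this number is its $|0\rangle$ amplitude. Undo the evaluation and apply $V^\dagger$.

The block of this circuit multiplies the eigenvector by the expectation of the computed number. By Lemma~\ref{lem:mean}, applied to one variable at a time, this expectation is $F(\mu)+O(D\eta)$. The block is diagonal in the joint eigenbasis, so the same bound holds on the span. Finally, implement each of the $O(M)$ uses of $e^{\pm\ii H_b}$ to error $\eta/M$.
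\end{proof}

\section{Stability under complex perturbations}\label{app:stab}

In this appendix and the next, $\|\cdot\|$ is the maximum norm on vectors indexed by the nodes $a$. By Lemma~\ref{lem:survey}(c) and (\ref{eq:clock}),
\begin{equation}\label{eq:Lambda}
\sum_{i\le s_*}h_i=O(\ell).
\end{equation}
The nodes satisfy $\re z_a\in J$ and $|\im z_a|\le\delta$. Write $b_{i,a}=b_i(\re z_a)$ and $Y_{i,a}=Y_i(\re z_a)$. Call the weights $W$ \emph{faithful} if for every $i\ge0$ there is a probability vector $\pi^{(i)}$ with
\begin{equation}
\sum_a\big|W_ab_{i,a}^2-\pi_a^{(i)}\big|\le\delta .
\end{equation}
Say that $v$ has \emph{deviation $d$ at time $i$} if
\[
v_a=b_{i,a}\exp(\ii\im z_a+d_a).
\]

Let $W$ be faithful, and let $v$ have deviation $d$ at time $i$, with $\|d\|$ below a small constant. Then $\sum_aW_av_a^2=\sum_a\pi_a^{(i)}e^{2d_a}+O(\delta)$, which is close to one. So $\mathcal N(v)$ has deviation
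\begin{equation}\label{eq:norm}
d-\gamma\mathbf 1,\qquad \gamma=\pi^{(i)}\!\cdot d+O(\delta+\|d\|^2).
\end{equation}
Put $\theta_a=Y_{i,a}/(1+Y_{i,a})\le h_i$. By (\ref{eq:profile}), the vector $(v+\lambda e^{2z}/v)/c^{(i+1)}$ has at time $i+1$ the deviation
\begin{align}
f_a&=\ln\big(\theta_ae^{d_a}+(1-\theta_a)e^{-d_a}\big)\nonumber\\
&=(2\theta_a-1)d_a+O(\theta_a|d_a|^2).\label{eq:step}
\end{align}
The factor $\theta_a$ in the remainder follows from $f_a=-d_a+\ln(1+\theta_a(e^{2d_a}-1))$. The map $\mathcal N$ ignores positive scalar factors. Therefore $\mathcal N(v)$ and $T(v)$ are holomorphic in $(v,W)$, and they have deviations $O(\|d\|+\delta)$ at times $i$ and $i+1$.

A \emph{perturbed orbit} is a sequence
\[
v^{(0)}=e^{\nu_0}\mathcal N(\mathbf 1),\qquad v^{(i+1)}=e^{\nu_{i+1}}T(v^{(i)}),
\]
where the $\nu_i$ are complex vectors. Its \emph{size} is $\sum_i\|\nu_i\|$.

\begin{lemma}\label{lem:stab}
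Let $W$ be faithful and let $c_1$ be small enough. For a perturbed orbit of size $\nu_*\le\delta$ and for $i\le s_*$, the vector $v^{(i)}$ is holomorphic in $W$ and the $\nu_l$, and its deviation satisfies $\|d^{(i)}\|\le\sqrt\delta$. Moreover, $d^{(i)}$ differs from the deviation of the unperturbed orbit by at most $2\nu_*/\sqrt\delta$.
\end{lemma}

\begin{proof}
Put $\bar d^{(i)}=\pi^{(i)}\!\cdot d^{(i)}$ and $\diam d=\max_{a,a'}|d_a-d_{a'}|$. The vector $k^{-1/2}\mathbf 1$ has deviation $-\ii\im z$, so $\|d^{(0)}\|=O(\delta)$. Suppose that $\|d^{(l)}\|\le\sqrt\delta$ for all $l\le i$. Then (\ref{eq:norm}) and (\ref{eq:step}) give
\begin{equation}\label{eq:dbar}
|\bar d^{(l)}|=O(\delta)\qquad(l\le i+1).
\end{equation}

Let $d^\circ=d^{(i)}-\bar d^{(i)}\mathbf 1$ and $\tau_a=2\theta_a-1=\tanh y_i(\re z_a)$. By (\ref{eq:step}) and (\ref{eq:dbar}),
\begin{equation}\label{eq:lin}
f_a=\tau_ad_a^\circ-\bar d^{(i)}+O(h_i\delta).
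\end{equation}
The convex hull of the entries of $d^\circ$ contains zero. If $\tau_a\tau_{a'}\ge0$, then $|\tau_a|d_a^\circ$ and $|\tau_{a'}|d_{a'}^\circ$ both lie in this hull, and so
\[
|\tau_ad_a^\circ-\tau_{a'}d_{a'}^\circ|\le\diam d^{(i)}.
\]
If $\tau_a\tau_{a'}<0$, then $h_i>1$. In that case the left side is at most
\[
|\tau_a-\tau_{a'}|\diam d^{(i)}\le\min\{2,\omega_i\}\diam d^{(i)}.
\]

Normalization does not change the diameter. So (\ref{eq:lin}) gives
\[
\diam d^{(i+1)}\le G_i\diam d^{(i)}+O(h_i\delta)+2\|\nu_{i+1}\|,
\]
where $G_i=2$ for folding steps and $G_i=1$ for all others. The same inequality holds at all earlier steps. By Lemma~\ref{lem:fold} and (\ref{eq:Lambda}), $\diam d^{(i+1)}=O(\ell\delta)$. With (\ref{eq:dbar}) this gives $\|d^{(i+1)}\|=O(\ell\delta)$, where the constant is independent of $i$, of $c_1$ and of the number of nodes. Since $\delta=c_1/\ell^2$, this is at most $\sqrt\delta$ for small $c_1$, and the induction is complete.

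For the last claim, multiply all $\nu_l$ by a complex number $u$ with $|u|\le\delta/\nu_*$. The change in $d_a^{(i)}$ is holomorphic in $u$, vanishes at $u=0$, and is bounded by $2\sqrt\delta$. Apply the Schwarz lemma at $u=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}(a)]
Let $\|\zeta-\mu\|_\infty\le\rho$. By (\ref{eq:mu}) and Lemma~\ref{lem:survey}(b), the vector $(W_{pq}b_i(p\Delta)^2)$ is within $O(D\rho+D\eta)$, in the $1$-norm, of the nonnegative vector
\[
\Big(\sum_j\chi_{pj}\,g(q)\,b_i(p\Delta)^2\Big)_{p,q}.
\]
If $\chi_{pj}\ne0$, then $b_i(p\Delta)=\beta_j^{(i)}e^{O(N\Delta)}$ by Lemma~\ref{lem:strip}. So the entries of this vector sum to $1+O(N\Delta+\eta)$. Normalize it to obtain $\pi^{(i)}$. The total error is $O(c_3\delta+c_2\delta+D\eta)\le\delta$, so $W$ is faithful.

By Lemma~\ref{lem:stab}, $v^{(s)}_{pq}(\zeta)$ is holomorphic and has modulus $O(b_s(p\Delta))$. Lemma~\ref{lem:survey}(b) now gives $|F_p|\le1$ for large $C_2$.
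\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}(b)]
Since $3N\Delta\le1$, Lemmas~\ref{lem:strip} and \ref{lem:mean} give, for $l=1,2$ and all $i,j$,
\begin{equation}\label{eq:quad}
\sum_{p,q}\chi_{pj}\,g(q)\,b_i(z_{pq})^l=(\beta_j^{(i)})^l\,(1+O(\eta)).
\end{equation}
Take $\zeta=\mu$. The case $l=2$, together with (\ref{eq:mu}) and Lemma~\ref{lem:survey}(b), gives $\sum_aW_ab_i(z_a)^2=1+O(D\eta)$. By (\ref{eq:profile}), the vectors $(b_i(z_a))_a$ for $i\le s$ therefore form a perturbed orbit of size $O((s+1)D\eta)$. This is at most $\delta$ for large $C_3$.

Lemma~\ref{lem:stab} gives $v_a^{(s)}(\mu)=b_s(z_a)(1+O(\eta'))$. Hence
\[
C_2F_p(\mu)=\sqrt{t_p}\sum_qg(q)\,b_s(z_{pq})+O(\eta').
\]
Multiply by (\ref{eq:fp}), sum over $p$, and use (\ref{eq:quad}) with $l=1$.
\end{proof}

\section{Evaluating many iterations at once}\label{app:fast}

We prove Lemma~\ref{lem:key}(c). Direct evaluation of $T^s$ is too slow, since $s_*$ can be of order $k\kappa^2\ell$. However, when $h_i$ and $h_{i+1}$ are small, $T^2$ is close to the identity and its orbit can be extrapolated from a few points. We reach time $s$ in $O(\ell)$ stages. The weights are faithful by Appendix~\ref{app:stab}. Put $R=2N$.

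\emph{A near-identity map.} A stage begins at a time $i\le s-2$, with a vector $v=\mathcal N(v)$ that lies on a perturbed orbit of size at most $\delta$. For any vector $u$ put $Y(u)=u^2e^{-2z}/\lambda$. If $u$ has deviation $d$ at time $l$, then $Y(u)_a=Y_{l,a}e^{2d_a}$. Compute a number $h$ within a factor two of $\|Y(v)\|+\|Y(Tv)\|$. Define $v[w]=\mathcal N(ve^w)$ and
\[
P(w)=w+\ln\big(1+Y(Tv[w])\big)-\ln\big(1+Y(v[w])\big).
\]

By (\ref{eq:norm}) and (\ref{eq:step}), there is a constant $r_0\in(0,1)$ such that, for $\|w\|\le r_0$, the vectors $v[w]$, $Tv[w]$ and $T^2v[w]$ have deviations at most $1/10$ at times $i$, $i+1$ and $i+2$. So on this ball $P$ is holomorphic, and for a constant $C$,
\begin{gather}
\|Y(v[w])\|+\|Y(Tv[w])\|=\Theta(h),\label{eq:hh}\\
\|P(w)-w\|\le Ch.\label{eq:near}
\end{gather}
The vector $Tu$ is proportional to $e^{2z}(1+Y(u))/u$. Hence $T^2u$ is proportional to $u(1+Y(Tu))/(1+Y(u))$. It follows that
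\[
T^2v[w]=v[P(w)]
\]
whenever $w$ and $P(w)$ lie in the ball. Indeed, the two sides are proportional, both are normalized, and both have entries with positive real part.

\emph{One stage.} Let $c_4$ be a small constant and put
\[
M=\min\{\lceil c_4/h\rceil,\lfloor(s-i)/2\rfloor\}.
\]
The stage advances to time $i+2M$. If $M\ge2$, then $Mh\le2c_4$. By (\ref{eq:near}), the points $w_l=P^l(0)$ with $l\le M$ then satisfy $\|w_l\|\le r_0/2$.

If $M\le R$, apply $T^{2M}$ directly. Otherwise compute $w_0,\dots,w_{R-1}$ and output $v[\hat w]$, where
\begin{equation}\label{eq:newton}
\hat w=\sum_{l<R}\binom Ml\partial^lw_0
\end{equation}
and $\partial$ is the forward difference.

To bound the error, let $\partial$ act on functions by $\partial f=f\circ P-f$, and put $r_1=r_0/(2R)$. Since $M>R$, we have $Rh\le c_4$, so $Ch\le r_1/2$. Suppose that $f$ is holomorphic and bounded by $S$ on a ball about zero of radius at most $r_0$. Cauchy's estimate along the segment from $w$ to $P(w)$ bounds $\partial f$ by $2ChS/r_1$ on the ball whose radius is smaller by $r_1$. Apply this $R$ times, starting from $f(w)=w$. We get
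\[
\|\partial^Rw_l\|\le(4ChR/r_0)^R\qquad(l\le M-R).
\]
The remainder in Newton's formula is
\[
w_M-\hat w=\sum_{l=0}^{M-R}\binom{M-1-l}{R-1}\partial^Rw_l .
\]
Its coefficients sum to $\binom MR\le(eM/R)^R$. Thus, for small $c_4$,
\[
\|w_M-\hat w\|\le(8eCc_4/r_0)^R\le2^{-R}.
\]

\emph{The number of stages.} Every stage except possibly the last has $Mh\ge c_4$. By Lemma~\ref{lem:stab} and (\ref{eq:hh}), $h_{i+2l}+h_{i+2l+1}=\Omega(h)$ for all $l<M$. Such a stage therefore accounts for $\Omega(1)$ of the sum (\ref{eq:Lambda}), and there are $O(\ell)$ stages. If $s$ is odd, one more application of $T$ follows.

\emph{Rounding.} All entries of the vectors $v[w]$ have modulus $e^{\pm O(\ell)}$. In logarithmic coordinates the maps $\mathcal N$, $T$ and $P$ are $O(1)$-Lipschitz near the points where we evaluate them, again by Cauchy's estimate. The absolute values of the coefficients of the $w_l$ in (\ref{eq:newton}) sum to at most $R(2s_*)^R$. So $O(R\ell)$ bits of working precision keep the rounding error of a stage below $2^{-R}$. We regard each stored vector as an approximation of its own normalization, which starts the next stage.

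The computation then follows a perturbed orbit with one perturbation of norm $O(2^{-R})$ per stage. Its size is $O(\ell2^{-R})\le\delta$, which justifies by induction the assumption made at the start of each stage. By Lemma~\ref{lem:stab}, the result equals $v^{(s)}(\zeta)$ up to a relative error $O(\ell2^{-R}/\sqrt\delta)=O(\eta)$. By Lemma~\ref{lem:survey}(b) this gives $F_p(\zeta)$ to error $O(\eta)$.

There are $D(2N+1)=\mathrm{poly}(\ell)$ nodes, so the computation takes $\mathrm{poly}(\ell)$ bit operations. Stopping it after that many operations on every input gives the required Boolean circuit. \hfill$\square$

\section{The lower bounds}\label{app:lower}

We prove Theorem~\ref{thm:lower} by the hybrid argument \cite{BBBV}. Suppose that two inputs share one oracle, and that their other oracles differ by $\gamma$ in operator norm. After $q$ calls to the differing oracle, the outputs are within trace distance $q\gamma$. If the two targets are at trace distance $\Omega(1)$, then $q=\Omega(1/\gamma)$. In both parts $\Xt$ is a diagonal $k\times k$ matrix.

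(a) Split $\{1,\dots,k-1\}$ into two consecutive groups, each of size at least $k/4$. In the first input, $\sigma_j=1/\kappa$ on both groups. In the second input, $\sigma_j=2/\kappa$ on the first group and $\sigma_j=1/\kappa$ on the second. Both inputs have $\sigma_0=1$ and the same $U_0$. Their block-encodings
\[
\begin{pmatrix}\Xt/\alpha&(I-\Xt^2/\alpha^2)^{1/2}\\ (I-\Xt^2/\alpha^2)^{1/2}&-\Xt/\alpha\end{pmatrix}
\]
differ by $O(1/(\alpha\kappa))$.

For the first input, both groups have the same amplitude $\beta\ge k^{-1/2}$. By (\ref{eq:Yj}), each step of (\ref{eq:cosh}) reverses the order of the numbers $y_i(x_j)$. So for odd $s$, and also for $s=\infty$, the product $\sigma_j\beta_j^{(s)}$ is nondecreasing in $j$. For the second input, the amplitude on the second group is therefore at least twice that on the first. One of these two amplitudes differs from $\beta$ by at least $\beta/3$. The targets are thus at Euclidean distance at least $1/6$. Their overlap is nonnegative, so their trace distance is $\Omega(1)$.

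(b) Let $t=\lceil k/\kappa^4\rceil\le k/2$. Put $\sigma_j=(t/k)^{1/4}\ge1/\kappa$ on the last $t$ indices, and $\sigma_j=1$ on the others. The amplitude $\beta_j^{(1)}$ is proportional to $1+k\lambda/\sigma_j^2$, so the ratio of its two values is $\Theta(\sqrt{k/t})$. Hence the total weight $w$ of the last $t$ indices in $|\psi_{A^{(1)}}\rangle$ is bounded away from $0$ and from $1$.

For the second input, change the signs of $\mathbf u_j$ and $\mathbf v_j$ on these indices. This leaves $\Xt$ and $U_X$ unchanged, and moves $|\psi_{A^{(0)}}\rangle$ by $2\sqrt{t/k}=O(1/K)$. Composing $U_0$ with a plane rotation gives a valid oracle for the second input at distance $O(1/K)$ from $U_0$. The two targets have overlap $1-2w$, so their trace distance is $\Omega(1)$. \hfill$\square$

\end{document}
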